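\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bP}{\bar P}
\newcommand{\bS}{\bar S}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}

\title{Refitting with Bidirectional Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies ordinary least squares (OLS) on a projected sample $(WXR,WY)$, applied repeatedly to its own residual with fresh projections $W\in\R^{n_1\times n}$ and $R\in\R^{p\times p_1}$. We characterize the distributions of $W$ for which small steps keep the expected excess loss bounded for every design and right projection. Under a moment condition, they are exactly those whose fits are unbiased for one fixed weighted least squares problem. For Rademacher and CountSketch projections with any number $n_1\ge3$ of rows, we construct a design with three features on which refitting one random feature at a time makes the expected loss grow exponentially at every step size. For Gaussian $W$ we find the exact stability thresholds, the limiting loss, and the mean-square rate within a factor of four. In particular, the undamped iteration converges in distribution if and only if $n_1\ge\operatorname{rank}(X)$, whatever the spectrum of $X$.
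\end{abstract}

\section{Introduction}

Random projection can shrink an OLS problem along its features \cite{maillard,kaban}, its observations \cite{ahfock,epperly}, or both. Lan and Yang \cite{lan} bound the excess loss in the bidirectional case. Their estimator searches only $p_1$ directions, so the obvious way to improve it is to fit its residual with a new pair of projections and repeat, as in stochastic boosting \cite{friedman}. We ask which projections allow this iteration to converge.

Without the left projection, the iteration is a sketch-and-project method and converges \cite{gower}. The theory of inexact sketch-and-project methods \cite{loizou} admits a left projection whose size grows with the squared condition number. The iterative Hessian sketch \cite{pilanci} avoids that dependence by using exact gradients, which are not available here. The closest algorithms are the doubly stochastic Gauss--Seidel methods \cite{raza,du}, which sample rows and columns jointly with data-dependent probabilities. In \cite{raza} it is also shown that sampling a single entry uniformly can diverge. The bias of projected least squares has been bounded in \cite{garg,niu}. To our knowledge, no necessary and sufficient condition has been given for independent left and right projections.

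This paper gives such conditions. A left projection works on all problems exactly when it has no bias, and a small bias does not suffice. Gaussian projections pass this test, and for them we determine the exact number of rows required.

\section{Preliminaries}

Let $X\in\R^{n\times p}$ be a fixed design of rank $d$, and let $Y=X\beta_*+E$, where $E$ has mean zero and covariance $\sigma^2I_n$ with $\sigma>0$. Let $W_1,R_1,W_2,R_2,\ldots$ be independent of each other and of $E$, with $W_t$ distributed as $W\in\R^{n_1\times n}$ and $R_t$ as $R\in\R^{p\times p_1}$. Unless stated otherwise, $p_1\le n_1$. For a step size $\eta>0$, the \emph{refitting iteration} is
\begin{equation}
\beta_0=0,\qquad
\beta_t=\beta_{t-1}+\eta\,R_t(W_tXR_t)^+\,W_t(Y-X\beta_{t-1}),
\end{equation}
where $^+$ is the pseudoinverse. With $\eta=1$, the first iterate is the estimator of \cite{lan}. The excess loss is
\[
\Ex_t=\tfrac1n\|X(\beta_t-\beta_*)\|^2 .
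\]
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_H^2=x^THx$, and $\lambda_\downarrow$ for the least singular value.

Let $U\in\R^{n\times d}$ be an orthonormal basis of the column span of $X$. Let $P$ be the orthogonal projector onto the column span of $U^TXR$, and put
\[
Q=I_d-P,\qquad \bP=\E P,\qquad \mu=\lambda_\downarrow(\bP).
\]
We call $(X,R)$ \emph{admissible} if $XR$ has rank $p_1<d$ almost surely and $\mu>0$. The last condition says that every direction gets searched. We consider only admissible pairs. They include Gaussian $R$ with $p_1<d$, and random selection among full-rank blocks of features.

Put $A_t=U^TXR_t(W_tXR_t)^+W_t$ and $S_t=A_tU$. The error $u_t=U^TX(\beta_t-\beta_*)$ satisfies $\Ex_t=\|u_t\|^2/n$ and
\begin{equation}\label{eq:rec}
u_t=(I-\eta S_t)u_{t-1}+\eta A_tE .
\end{equation}
Thus the initial error is multiplied by
\[
M_t=(I-\eta S_t)\cdots(I-\eta S_1).
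\]
We drop the index for a generic round and write $\bS=\E S$.

The iteration is \emph{stabilizable} if $\sup_t\E\Ex_t<\infty$ for all sufficiently small $\eta$ and all $\beta_*$. It is \emph{explosive} if $\E\Ex_t$ grows at least exponentially for every $\eta>0$ and every $\beta_*$ outside a hyperplane.

\subsection{The Mean Fit}

Call $W$ \emph{regular} if $WZ$ has rank $p_1$ almost surely for each $Z\in\R^{n\times p_1}$ with orthonormal columns, and
\begin{equation}\label{eq:reg}
\sup_Z\ \E\,\frac{\|W\|^2}{\lambda_\downarrow^2(WZ)}<\infty .
\end{equation}
This implies $\E\|A\|^2<\infty$. It holds for Gaussian $W$, and for $W$ with uniformly random orthonormal rows, when $n_1\ge p_1+2$.

For a $p_1$-dimensional subspace $V\subset\R^n$ with basis $Z$, define the \emph{mean fit}
\[
F_V=\E\,[Z(WZ)^+W].
\]
It does not depend on the basis, and it is a possibly oblique projector onto $V$. We use three facts.

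\begin{lemma}\label{lem:cont}
If $W$ is regular, then $\E[(WZ)^+W]$ is continuous on the matrices $Z$ of rank $p_1$. Hence $F_V$ is continuous in $V$.
\end{lemma}

\begin{lemma}\label{lem:crit}
If $\E\|A\|<\infty$ and $\det\bS<0$, the iteration is explosive. If $\E\|A\|^2<\infty$ and all eigenvalues of $\bS$ have positive real part, it is stabilizable.
\end{lemma}

\begin{lemma}\label{lem:gaussR}
If $W$ is regular and $R$ has i.i.d.\ centered Gaussian entries, then all eigenvalues of $\bS$ are positive.
\end{lemma}

\section{Main Result}

We begin with the established guarantee. For Gaussian $W$, a round differs from an exact projection by a centered error of relative variance at most $p_1/(n_1-p_1-1)$. Theorem 3(ii) of \cite{loizou} therefore specializes as follows.

\begin{theorem}[\cite{loizou}]\label{thm:prior}
If $W$ is Gaussian, $n_1\ge p_1+2$, $\eta=1$ and $Y=X\beta_*$, then
\[
\E\Ex_t\le\Big(1-\mu+\frac{p_1}{n_1-p_1-1}\Big)^t\Ex_0 .
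\]
\end{theorem}

This bound decays only if $n_1>p_1/\mu$, and $\mu$ can be arbitrarily small. Our main theorem identifies the left projections for which no such restriction is needed.

\begin{theorem}\label{thm:char}
Let $W$ be regular and $n\ge p_1+2$. The iteration is stabilizable for every admissible $(X,R)$ if and only if there is a symmetric $H\succ0$ such that
\begin{equation}\label{eq:unb}
\E\,(WZ)^+Wy=\arg\min_\theta\|Z\theta-y\|_H
\end{equation}
for all $y\in\R^n$ and all $Z\in\R^{n\times p_1}$ of rank $p_1$. If there is no such $H$, the iteration is explosive for an admissible pair in which $R$ selects one of finitely many disjoint feature blocks uniformly.
\end{theorem}

A regular rotation-invariant $W$ satisfies \eqref{eq:unb} with $H=I$, as one sees by reflecting in the span of $Z$. The next theorem treats other common projections. It does not require regularity, which fails for discrete distributions.

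\begin{theorem}\label{thm:iid}
Let $n_1\ge3$ and $p_1=1$. Let the columns of $W$ be independent copies of a centered vector $w$ with covariance $I_{n_1}$, which has a bounded density or takes values in a multiple of $\mathbb Z^{n_1}$. Suppose $\|w\|^2$ is not $\chi^2_{n_1}$ distributed. Then for every large enough $n$ there is an $X\in\R^{n\times3}$ of rank three for which the iteration is explosive when $R$ selects one feature uniformly.

If $\|w\|$ is constant and $n_1$ exceeds an absolute constant, $X$ can be chosen with condition number $O(n_1)$.
\end{theorem}

The scale of $W$ does not affect the iteration. The theorem thus covers Rademacher, sparse sign and CountSketch matrices. For symmetric i.i.d.\ entries, $\|w\|^2\sim\chi^2_{n_1}$ holds only in the Gaussian case.

In the next two theorems, $W$ has i.i.d.\ centered Gaussian entries and $(X,R)$ is any admissible pair.

\begin{theorem}\label{thm:as}
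Let $\eta=1$ and $\nu=n_1+1-d$. The limit $\gamma=\lim_t\frac1t\log\|M_t\|\in[-\infty,\infty)$ exists almost surely. If $\nu=0$, then $\gamma=0$. Otherwise
\begin{equation}\label{eq:T1}
\nu\gamma\le-\frac2{T_1},\qquad T_1=\frac1\mu+\frac{8\tr\bP^{-1}}{\nu^2}.
\end{equation}
For $s>0$, $\E\|M_t\|^s\to0$ if and only if $s<\nu$. Moreover, given any $Y$ outside the column span of $X$:
\begin{enumerate}
\item[(i)] if $n_1\ge d$, then $X\beta_t$ converges in distribution to $X(WX)^+WY$;
\item[(ii)] if $n_1=d-1$, then $\Ex_t\to\infty$ in probability;
\item[(iii)] if $n_1\le d-2$, then $\Ex_t\to\infty$ exponentially fast almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:ms}
Let $d<n$, $n_1\ge p_1+2$ and $0<\eta\le1$, and put
\[
\Delta=\frac{2-\eta}{\eta}(n_1-p_1-1)-(d-p_1).
\]
If $\Delta\le0$, then $\E\Ex_t\to\infty$. If $\Delta>0$, then
\begin{equation}\label{eq:limit}
\E\Ex_t\to\sigma^2\frac dn\Big(1+\frac{n-d}{\Delta}\Big).
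\end{equation}
If also $n_1\ge2p_1+1$, then $(\E\|M_t\|^2)^{1/t}\to1-1/T$, where
\[
\frac{T_2}4\le T\le T_2,\qquad T_2=\frac1\eta\Big(\frac1\mu+\frac{\tr\bP^{-1}}{\Delta}\Big).
\]
\end{theorem}

Two further claims help to interpret these results.

\begin{claim}\label{cl:bias}
If $\E\|A\|^2<\infty$ and $\|\E_WS-P\|\le b<\sqrt\mu$ almost surely, the iteration is stabilizable. This fails if $\sqrt\mu$ is replaced by a large enough constant multiple of it.
\end{claim}

\begin{claim}\label{cl:dual}
Let $W$ and $R$ both be Gaussian, let $\eta=1$, and allow $n_1<p_1$. Then $\gamma<0$ if and only if $\max(n_1,p_1)\ge d$.
\end{claim}

\medskip
\noindent\textbf{Implication 1:} An accurate left projection need not be safe to iterate.

\smallskip
A large Rademacher matrix is nearly isometric on a three-dimensional space with high probability, yet Theorem \ref{thm:iid} applies to it. By Claim \ref{cl:bias}, what matters is its bias compared with $\sqrt\mu$. These failures concern the expected loss, and we do not claim almost sure divergence for them. They also use feature selection on the right. With Gaussian $R$, every regular $W$ is stabilizable by Lemmas \ref{lem:crit} and \ref{lem:gaussR}.

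\medskip
\noindent\textbf{Implication 2:} For Gaussian $W$, the required size depends only on the rank.

\smallskip
At $\eta=1$, the iteration converges exactly when $n_1\ge d$, and its expected loss is bounded exactly when $n_1\ge d+2$. This replaces the condition $n_1>p_1/\mu$ of Theorem \ref{thm:prior}. For $n_1\ge2d+1$ we have $T\le2/\mu$, so the left projection costs only a constant factor in the number of rounds. On the other hand, decreasing $p_1$ does not lower the threshold, and neither does fast spectral decay.

\medskip
\noindent\textbf{Implication 3:} Refitting removes the right projection, and damping enlarges the left one.

\smallskip
The limit in Theorem \ref{thm:as}(i) is the OLS fit built on $(WX,WY)$. The limit \eqref{eq:limit} is the expected excess loss of that fit with $n_1$ replaced by $\Delta+d+1$. It is finite exactly when $\eta<2(n_1-p_1-1)/(n_1+d-2p_1-1)$.

\section{Proof Sketch of Theorem \ref{thm:char}}

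The steps below and the claims in Appendix \ref{app:A} form a complete proof. Condition \eqref{eq:unb} says that
\begin{equation}\label{eq:F}
F_V=Z(Z^THZ)^{-1}Z^TH\quad\text{for all }V .
\end{equation}

Suppose \eqref{eq:F} holds. With $H_U=U^THU$ and $B=U^TXR$,
\[
\bS=\E[B(B^TH_UB)^{-1}B^T]\,H_U .
\]
The first factor is at least $\bP/\|H\|\succ0$. A product of two positive definite matrices has positive eigenvalues, so Lemma \ref{lem:crit} gives stabilizability.

For the converse, suppose first that $\det\sum_{j=1}^JF_{V_j}<0$ for some subspaces $V_j$ with bases $Z_j$. These subspaces span $\R^n$. Take $X=[Z_1,\ldots,Z_J]$ and let $R$ select a block uniformly. This pair is admissible, with $U=I_n$ and $\bS=\frac1J\sum_jF_{V_j}$, and it is explosive by Lemma \ref{lem:crit}. It remains to derive \eqref{eq:F} from the hypothesis
\begin{equation}\label{eq:hyp}
\det\sum_{j=1}^JF_{V_j}\ge0\quad\text{for every finite list }V_1,\ldots,V_J .
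\end{equation}

For a subspace $\Omega$ of dimension at least $p_1$, let
\[
\cK(\Omega)=\bigcap_{V\subset\Omega}\ker F_V .
\]
Each $y\in\Omega$ lies in some $V\subset\Omega$, and then $F_Vy=y$. Hence
\begin{equation}\label{eq:dim}
\cK(\Omega)\cap\Omega=\{0\},\qquad\dim\cK(\Omega)\le n-\dim\Omega .
\end{equation}
For a hyperplane $\xi^\perp$, the dimension is exactly one. Otherwise, tilting subspaces slightly out of the hyperplane would violate \eqref{eq:hyp} (Claim \ref{cl:normal}). So every hyperplane has a ``normal'' direction that all its mean fits annihilate.

These normals depend linearly on $\xi$. There is an $H$ with $x^THx>0$ for $x\ne0$ such that $H^{-1}\xi$ spans $\cK(\xi^\perp)$ (Claim \ref{cl:linear}). This step follows the idea of the Blaschke--Kakutani characterization of Euclidean norms \cite{kakutani}.

If $\xi\perp V$, then $V\subset\xi^\perp$ and so $F_VH^{-1}\xi=0$. By counting dimensions, $\ker F_V=H^{-1}V^\perp=\ker Z^TH$, which is \eqref{eq:F}. Finally, $H$ is symmetric (Claim \ref{cl:sym}). This proves the theorem.

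\section{Numerical Results}

We check the Gaussian thresholds in a case that can be solved directly. The values below are exact, and no simulation is used. Let $X$ have orthonormal columns, let $W$ and $R$ be Gaussian, and let $\eta=1$ and $Y=X\beta_*\ne0$. By Claim \ref{cl:law}, the ratios $\Ex_t/\Ex_{t-1}$ are i.i.d.\ copies of $B_1/B_2$, with independent
\[
B_1\sim\mathrm{Beta}\big(\tfrac{d-p_1}2,\tfrac{p_1}2\big),\qquad
B_2\sim\mathrm{Beta}\big(\tfrac{n_1+1-p_1}2,\tfrac{p_1}2\big).
\]
For $p_1=2$ this gives $\gamma=\frac1{n_1-1}-\frac1{d-2}$ and the mean ratio $\frac{(d-2)(n_1-1)}{d(n_1-3)}$. For $d=10$:
\begin{center}
\begin{tabular}{lccccc}
\toprule
$n_1$&7&9&10&11&12\\
\midrule
$\gamma$&$1/24$&$0$&$-1/72$&$-1/40$&$-3/88$\\
mean ratio&$6/5$&$16/15$&$36/35$&$1$&$44/45$\\
\bottomrule
\end{tabular}
\end{center}
The loss tends to zero almost surely from $n_1=d$ on, and in expectation from $n_1=d+2$ on.

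\begin{thebibliography}{99}\small
\bibitem{ahfock} D.~Ahfock, W.~Astle and S.~Richardson. Statistical properties of sketching algorithms. \emph{Biometrika}, 108:283--297, 2021. arXiv:1706.03665.
\bibitem{amit} Y.~Amit. Convergence properties of the Gibbs sampler for perturbations of Gaussians. \emph{Ann. Statist.}, 24, 1996.
\bibitem{artin} E.~Artin. \emph{Geometric Algebra}. Interscience, 1957.
\bibitem{du} K.~Du and X.~Sun. A doubly stochastic block Gauss--Seidel algorithm for solving linear equations. arXiv:1912.13291.
\bibitem{epperly} E.~Epperly and R.~Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.
\bibitem{friedman} J.~Friedman. Stochastic gradient boosting. \emph{Comput. Statist. Data Anal.}, 38, 2002.
\bibitem{fk} H.~Furstenberg and H.~Kesten. Products of random matrices. \emph{Ann. Math. Statist.}, 31, 1960.
\bibitem{garg} S.~Garg, K.~Tan and M.~Derezi\'nski. Distributed least squares in small space via sketching and bias reduction. arXiv:2405.05343.
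\bibitem{gower} R.~Gower and P.~Richt\'arik. Randomized iterative methods for linear systems. \emph{SIAM J. Matrix Anal. Appl.}, 36, 2015.
\bibitem{kaban} A.~Kab\'an. New bounds on compressive linear least squares regression. \emph{AISTATS}, 2014.
\bibitem{kakutani} S.~Kakutani. Some characterizations of Euclidean space. \emph{Japan. J. Math.}, 16, 1939.
\bibitem{lan} C.~Lan and L.~Yang. Bidirectional random projections. arXiv:2606.10377.
\bibitem{ls} J.~Lebowitz and H.~Spohn. A Gallavotti--Cohen-type symmetry in the large deviation functional for stochastic dynamics. \emph{J. Stat. Phys.}, 95, 1999.
\bibitem{loizou} N.~Loizou and P.~Richt\'arik. Convergence analysis of inexact randomized iterative methods. arXiv:1903.07971.
\bibitem{maillard} O.~Maillard and R.~Munos. Compressed least-squares regression. \emph{NIPS}, 2009.
\bibitem{marzetta} T.~Marzetta, G.~Tucci and S.~Simon. A random matrix-theoretic approach to handling singular covariance estimates. \emph{IEEE Trans. Inform. Theory}, 57, 2011.
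\bibitem{niu} C.~Niu, S.~Garg, M.~Derezi\'nski and Z.~Liao. Debiasing random oblique projections for subsampled OLS and fast CUR in high dimensions. arXiv:2605.24955.
\bibitem{pilanci} M.~Pilanci and M.~Wainwright. Iterative Hessian sketch. \emph{J. Mach. Learn. Res.}, 17, 2016.
\bibitem{raza} M.~Razaviyayn, M.~Hong, N.~Reyhanian and Z.-Q.~Luo. A linearly convergent doubly stochastic Gauss--Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems. arXiv:1810.05251.
\bibitem{spitzer} F.~Spitzer. \emph{Principles of Random Walk}, 2nd ed. Springer, 1976.
\end{thebibliography}

\appendix

\section{Proofs of Supporting Claims for Theorem \ref{thm:char}}\label{app:A}

In this appendix $W$ is regular, $n\ge p_1+2$, and \eqref{eq:hyp} holds.

\begin{claim}\label{cl:normal}
For every unit vector $\xi$, $\dim\cK(\xi^\perp)=1$.
\end{claim}

\begin{proof}
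By \eqref{eq:dim}, it suffices to rule out $\cK(\xi^\perp)=\{0\}$. Suppose this holds. Choose $V_1,\ldots,V_J\subset\xi^\perp$ whose mean fits span the same space of matrices as all $F_V$ with $V\subset\xi^\perp$. Their kernels then have trivial intersection.

Apply Lemma \ref{lem:gaussR} to a design whose columns form a basis of $\xi^\perp$. It shows that some linear combination of the $F_{V_j}$ is invertible on $\xi^\perp$. The determinant on $\xi^\perp$ is thus a nonzero polynomial in the coefficients, so it is nonzero at some positive integers. After repeating subspaces, we may assume that $F=\sum_jF_{V_j}$ has range $\xi^\perp$. Let $y$ span the kernel of $F$.

Let $Z_j$ be a basis of $V_j$. For vectors $s_j\in\R^{p_1}$ to be chosen, put
\[
Z_j(\delta)=Z_j+\delta\xi s_j^T,\qquad D_j(\delta)=\E[(WZ_j(\delta))^+W].
\]
Since $\xi^TZ_j=0$, the sum of the mean fits of the tilted subspaces factors as
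\[
\sum_jZ_j(\delta)D_j(\delta)=(I-\xi\xi^T+\delta\xi\xi^T)\,\Gamma(\delta),
\qquad
\Gamma(\delta)=\sum_j(Z_j+\xi s_j^T)D_j(\delta).
\]
Its determinant is $\delta\det\Gamma(\delta)$.

The $D_j(0)$ have no common kernel, so their rows span $\R^n$. We can therefore choose the $s_j$ with $\sum_js_j^TD_j(0)=y^T$. Then $\Gamma(0)=F+\xi y^T$. If $\Gamma(0)x=0$, the orthogonal vectors $Fx$ and $\xi y^Tx$ both vanish, which forces $x=0$. So $\det\Gamma(0)\ne0$. By Lemma \ref{lem:cont}, $\delta\det\Gamma(\delta)$ changes sign at zero. This contradicts \eqref{eq:hyp}.
\end{proof}

\begin{claim}\label{cl:linear}
There is a matrix $H$ with $x^THx>0$ for $x\neq0$, such that $H^{-1}\xi$ spans $\cK(\xi^\perp)$ for all $\xi\ne0$.
\end{claim}

\begin{proof}
Regard $\cN(\xi)=\cK(\xi^\perp)$ as a map from the projective space of $\R^n$ to itself. Points and lines below are projective. By \eqref{eq:dim}, $\cN(\xi)$ is never orthogonal to $\xi$.

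First, $\cN$ is continuous. Let $\xi_i\to\xi$, and let unit vectors $y_i\in\cN(\xi_i)$ converge to $y$ along a subsequence. Each $V\subset\xi^\perp$ is a limit of subspaces $V_i\subset\xi_i^\perp$. Hence $F_Vy=\lim F_{V_i}y_i=0$, and $y$ spans $\cN(\xi)$.

Second, $\cN$ maps lines into lines. If $\xi$ ranges over a two-dimensional subspace $\Xi$, then $\cN(\xi)\subset\cK(\Xi^\perp)$. Since $n-2\ge p_1$, this space has dimension at most two by \eqref{eq:dim}.

Third, $\cN$ is injective. Suppose $\cN(\xi_1)=\cN(\xi_2)=y$ for distinct points $\xi_1,\xi_2$. The subspace $y^\perp$ has dimension at least two and does not contain $\xi_1$. So there is a point $\xi_3\perp y$ off the line $\xi_1\xi_2$, and $\cN(\xi_3)\ne y$. Let $\ell$ be the line through $y$ and $\cN(\xi_3)$. Both $\ell_1=\xi_1\xi_3$ and $\ell_2=\xi_2\xi_3$ are mapped into $\ell$.

In the plane of $\xi_1,\xi_2,\xi_3$, the set $O=\{\xi:\cN(\xi)\notin\ell\}$ is open and disjoint from $\ell_1\cup\ell_2$. It is nonempty, because the plane contains a point orthogonal to $\ell$. If a line through a point of $O$ meets $\ell_1$ at $\alpha$ and $\ell_2$ at $\alpha'$, then $\cN(\alpha)=\cN(\alpha')$. Otherwise that whole line would be mapped into $\ell$.

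Given $\alpha\in\ell_1\setminus\{\xi_3\}$, choose such a line through $\alpha$. The lines joining its point $\alpha'\neq\alpha$ to the points of $\ell_1$ near $\alpha$ still meet $O$. So $\cN$ is locally constant on the connected set $\ell_1\setminus\{\xi_3\}$. By continuity $\cN(\xi_3)=\cN(\xi_1)=y$, a contradiction.

A continuous injection of a closed connected manifold into itself is onto, by invariance of domain. The fundamental theorem of projective geometry \cite[Theorem 2.26]{artin} states that a bijection of a real projective space of dimension at least two that preserves collinearity is induced by an invertible matrix. Call this matrix $H^{-1}$. The form $\xi^TH^{-1}\xi$ never vanishes on the sphere, so we may choose the sign that makes it positive. Substituting $\xi=Hx$ gives $x^THx>0$.
\end{proof}

\begin{claim}\label{cl:sym}
If \eqref{eq:F} holds and $x^THx>0$ for $x\ne0$, then $H=H^T$.
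\end{claim}

\begin{proof}
Let $a,b$ be linearly independent, and put $x(\theta)=a\cos\theta+b\sin\theta$. The space $\{z:a^THz=b^THz=0\}$ is a complement of their span. Choose $Z'$ with $p_1-1$ independent columns in it, and let $Z(\theta)=[x(\theta),Z']$.

By \eqref{eq:reg} and Fubini's theorem, $\int_0^{2\pi}\|W\|^2\lambda_\downarrow^{-2}(WZ(\theta))\,d\theta$ has finite mean. Since $\lambda_\downarrow(WZ(\theta))$ is Lipschitz in $\theta$, it almost surely has no zero. The first entry of $(WZ)^+W\dot x$ is the derivative of $\frac12\log\det(Z^TW^TWZ)$, so its integral over $[0,2\pi]$ vanishes.

By \eqref{eq:F} and $x^THZ'=0$, the mean of that entry is $x^TH\dot x/x^THx$. Also $2x^TH\dot x=\frac d{d\theta}(x^THx)+a^T(H-H^T)b$. Integrating gives
\[
0=a^T(H-H^T)b\int_0^{2\pi}\frac{d\theta}{x^THx},
\]
and the integral is positive.
\end{proof}

\section{Proofs of Lemmas, other Theorems and Claims}

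We abbreviate $m=n_1$ and $k=p_1$.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:cont}}]
If $Z_i\to Z$ and $Z$ has rank $k$, then $(WZ_i)^+W\to(WZ)^+W$ almost surely. The sequence is bounded in $L^2$ by \eqref{eq:reg}, so the means converge.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:crit}}]
If $\det\bS<0$, then $y^T\bS=-\lambda y^T$ for some $\lambda>0$ and unit $y$. By \eqref{eq:rec} and independence, $\E y^Tu_t=-(1+\eta\lambda)^ty^TU^TX\beta_*$. Since $y^TU^TX\ne0$, Jensen's inequality gives the first assertion.

For the second, Lyapunov's equation $\bS^TC+C\bS=I$ has a solution $C\succ0$. For small $\eta$ there is a $\theta<1$ with
\[
\E\|(I-\eta S)u\|_C^2=\|u\|_C^2-\eta\|u\|^2+\eta^2\E\|Su\|_C^2\le\theta^2\|u\|_C^2 .
\]
By \eqref{eq:rec} and Minkowski's inequality, $(\E\|u_t\|_C^2)^{1/2}\le\theta(\E\|u_{t-1}\|_C^2)^{1/2}+O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:gaussR}}]
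By rotation invariance of $R$, we may assume $p=d$. Then $\bS$ is similar to $\E[R(WXR)^+WX]$, and the integrand is integrable by \eqref{eq:reg}. We use the sign argument of \cite{marzetta}. Fix $W$ and work in an orthonormal eigenbasis of $X^TW^TWX$, with eigenvalues $\lambda_i$. If $r_i^T$ are the rows of $R$, the $(i,j)$ entry of the integrand is
\[
\lambda_j\,r_i^T\Big(\sum_l\lambda_lr_lr_l^T\Big)^{-1}r_j .
\]
For $i\ne j$ it is odd in $r_i$. For $i=j$ it is nonnegative, and positive exactly when $\lambda_i>0$. So the mean over $R$ is symmetric positive semidefinite with kernel $\ker WX$. For each $y\ne0$ we have $WXy\ne0$ almost surely. The mean over $W$ is therefore positive definite.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:iid}}]
Let $f_0$ be the first coordinate vector of $\R^n$. Let $f_1,f_2$ have disjoint supports in $\{2,\ldots,n\}$, each with $N^2$ entries equal to $1/N$. For positive rationals $b,b',q$ with $b\ne b'$, put
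\[
a_1=(b,q),\quad a_2=(b,-q),\quad a_3=(b',0),\qquad x_i=f_0+a_{i1}f_1+a_{i2}f_2 .
\]
Take $X=[x_1,x_2,x_3]$. Then $3\bS$ is similar to the matrix with entries $B_{ij}=\E(Wx_i)^+Wx_j$. We show that $\det B<0$ for suitable parameters and large $N$. Larger $n$ only adds zero rows to $X$.

\emph{Integrability.} Uniformly in $N$,
\[
\Pr(0<\|Wx_i\|\le s)\le Cs^m\qquad(s>0).
\]
If $w$ has a bounded density, this follows by conditioning on all columns but the first. In the lattice case, $Wx_i$ lies in a cubic lattice with spacing proportional to $1/N$, which has $O((sN)^m)$ nonzero points of norm at most $s$. Each point has probability $O(N^{-m})$. Indeed, after $N^2$ steps, a lattice random walk with nonsingular covariance has atoms of at most this order \cite[P7.6]{spitzer}, and $a_{i1}\ne0$.

Thus $(Wx_i)^+$ is bounded in $L^{5/2}$. By H\"older's inequality, $(Wx_i)^+Wx_j$ is bounded in $L^{10/9}$, and $\E\|A\|<\infty$.

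\emph{The limit of $B$.} As $N\to\infty$, the $Wx_i$ converge jointly in distribution to $w+Ga_i$, where $G\in\R^{m\times2}$ is an independent standard Gaussian matrix. For $r>0$ and an independent $g\sim N(0,I_m)$, define
\[
h(r)=(m-2)\,\E\|w+rg\|^{-2},\qquad c(r)=\frac1{h(r)}-r^2 .
\]
The field $z/\|z\|^2$ has divergence $(m-2)/\|z\|^2$. Uniform integrability and Gaussian integration by parts give
\begin{equation}\label{eq:Blim}
B_{ij}\to1+h(\|a_i\|)\,a_i^T(a_j-a_i)=h(\|a_i\|)\big(c(\|a_i\|)+a_i^Ta_j\big).
\end{equation}
The last bracket is the inner product of $(c(\|a_i\|),a_i)$ and $(1,a_j)$. Hence, with $r^2=b^2+q^2$,
\begin{equation}\label{eq:det}
\det B\to4q^2h(r)^2h(b')\,(b'-b)\big(c(r)b'-c(b')b\big).
\end{equation}
Suppose $c$ is not constant, and choose $0<b<r$ with $c(b)\ne c(r)$. At $b'=b$ the last factor is nonzero, while $b'-b$ changes sign. So the limit is negative for some nearby $b'$. By continuity it stays negative at nearby rational parameters, and Lemma \ref{lem:crit} applies.

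\emph{The function $c$ is not constant.} Let $\psi(s)=\E e^{-s\|w\|^2}$. Write $\|z\|^{-2}=\int_0^\infty e^{-\tau\|z\|^2}d\tau$, average over $g$, and substitute $s=\tau/(1+2r^2\tau)$. With $x=1/(2r^2)$, this gives
\[
\frac{x^{m/2-2}\,h(r)}{m-2}=\int_0^x(x-s)^{m/2-2}\psi(s)\,ds .
\]
Taking Laplace transforms in $x$ shows that $h$ determines $\psi$. If $c\equiv c_0$, then $c_0\ge0$ because $h>0$, and a $N(0,c_0I_m)$ vector has the same $h$. Then $\|w\|^2\sim c_0\chi_m^2$, and comparing means gives $c_0=1$. This case was excluded.

\emph{Constant norm.} If $\|w\|^2=m$, then $\|w+rg\|^2$ has mean $m(1+r^2)$ and variance $m(4r^2+2r^4)$. For $1\le r\le2$ and $m\ge5$, its sixth central moment is $O(m^3)$ and its inverse second moment is $O(m^{-2})$. Expanding the reciprocal to second order about the mean, and bounding the remainder by Cauchy--Schwarz, gives
\begin{equation}\label{eq:c}
c(r)=1+\frac2{m(1+r^2)}+O(m^{-3/2}).
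\end{equation}
Take $b=q=1$ and $b'=1+\frac1{6m}$. The last factor in \eqref{eq:det} is $-\frac1{6m}+O(m^{-3/2})$, so the limit is negative for large $m$. In the orthonormal basis $f_0,f_1,f_2$, the design has bounded entries and determinant $\frac1{3m}$. Its condition number is therefore $O(m)$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim \ref{cl:bias}}]
Since $PS=S$, every unit vector $z$ satisfies
\[
z^T\bS z\ge z^T\bP z-b\,\E\|Pz\|\ge z^T\bP z-b\,(z^T\bP z)^{1/2}>0 .
\]
So the eigenvalues of $\bS$ have positive real part, and Lemma \ref{lem:crit} applies. The last design of the preceding proof is explosive, with $\E\|A\|^2<\infty$ and $1/\sqrt\mu=O(m)$. By \eqref{eq:Blim} and \eqref{eq:c}, its bias is $O(1/m)$ for large $N$.
\end{proof}

From here on $W$ is Gaussian, and we condition on $Y$. Put
\[
v_t=U^T(X\beta_t-Y)=u_t-U^TE,\qquad\rho=\|(I-UU^T)Y\| .
\]
The next claim is the known Student law of a Gaussian projected fit \cite{ahfock}. We derive it because we need all $m\ge k$.

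\begin{claim}\label{cl:law}
Given $v_{t-1}=v$ and $P$, the vector $v_t$ is distributed as
\[
(I-\eta P)v+\eta\,(\rho^2+\|Qv\|^2)^{1/2}\zeta ,
\]
where $\zeta$ has density proportional to $(1+\|\zeta\|^2)^{-(m+1)/2}$ on the range of $P$. If $m\ge k+2$, then $\E\zeta=0$ and $\E\zeta\zeta^T=P/(m-k-1)$.
\end{claim}

\begin{proof}
Scale $W$ to have standard entries, and let $Z$ be an orthonormal basis of the span of $XR$. The component of the residual in this span is fitted exactly. The orthogonal component has squared norm $\rho^2+\|Qv\|^2$, and its image under $W$ is Gaussian and independent of $WZ$. So $\zeta$ has coordinates $(WZ)^+g$ with $g\sim N(0,I_m)$. Given the Wishart matrix $C=Z^TW^TWZ$, their law is $N(0,C^{-1})$. The density is therefore proportional to
\[
\int_{C\succ0}(\det C)^{(m-k)/2}e^{-\tr[C(I+\zeta\zeta^T)]/2}\,dC\ \propto\ (1+\|\zeta\|^2)^{-(m+1)/2}.
\]
The covariance is $\E C^{-1}=I_k/(m-k-1)$.
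\end{proof}

Let $\eta=1$, and consider the possibly infinite measure
\[
\pi(dv)\propto(\rho^2+\|v\|^2)^{-(m+1)/2}dv\quad\text{on }\R^d .
\]
By Claim \ref{cl:law}, a round keeps $Qv$ and redraws $Pv$ from its conditional law under $\pi$. Given $P$, its transition operator $K_P$ is thus the orthogonal projector of $L^2(\pi)$ onto the functions of $Qv$. It follows that $\pi$ is invariant, that $K=\E K_P$ is self-adjoint with $0\preceq K\preceq I$, and that
\[
\langle f,(I-K)f\rangle=\E\|f-K_Pf\|^2 .
\]

\begin{claim}\label{cl:gap}
If $\nu<0$, or if $\nu>0$ and $\rho=0$, then $\|K\|\le1-1/T_1$. If $\nu=0$, then $K^tf\to0$ for every $f\in L^2(\pi)$.
\end{claim}

\begin{proof}
By the Gamma integral, we can normalize $\pi$ so that
\[
\pi=\int_\R N(0,e^{-x}I_d)\,\varphi(x)\,dx,\qquad\varphi(x)=\exp(\nu x/2-\rho^2e^x/2).
\]
Let $z\sim N(0,I_d)$. For $f\in L^2(\pi)$, define
\[
f_x(z)=f(e^{-x/2}z),\qquad g(x)=\E f_x(z),\qquad D_x=\E_P\E_z\big(f_x-\E[f_x\mid Qz]\big)^2 .
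\]
Since $K_Pf$ is a function of $Qv$, and a conditional mean is the best such approximation,
\begin{equation}\label{eq:D}
\int D_x\varphi\,dx\le\langle f,(I-K)f\rangle .
\end{equation}

As in the analysis of Gaussian Gibbs samplers \cite{amit}, expand $f_x$ in Hermite polynomials. Its coefficients are symmetric $j$-tensors $h_j$, normalized so that $\E f_x^2=\sum_j\|h_j\|_F^2$. Conditioning on $Qz$ maps $h_j$ to $Q^{\otimes j}h_j$, and $Q^{\otimes j}\preceq Q\otimes I$. Hence $D_x\ge\sum_{j\ge1}\langle h_j,(\bP\otimes I)h_j\rangle$. In particular,
\begin{equation}\label{eq:var}
\operatorname{Var}f_x\le D_x/\mu,\qquad\tr(h_2\bP h_2)\le D_x .
\end{equation}
Differentiating the Gaussian density gives $g'(x)=-\frac12\operatorname{Cov}(f_x,\|z\|^2)=-\tr h_2/\sqrt2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:gp}
g'(x)^2\le\tfrac12\tr(\bP^{-1})\,D_x .
\end{equation}

In the first two cases of the claim, $\varphi'/\varphi$ has constant sign and modulus at least $|\nu|/2$. The function $g^2\varphi$ is integrable, so it tends to zero along sequences going to $\pm\infty$. Integration by parts along them gives $\frac{|\nu|}2\int g^2\varphi\le2\int|gg'|\varphi$, and hence the Hardy inequality
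\[
\int g^2\varphi\le\frac{16}{\nu^2}\int g'^2\varphi .
\]
Together with \eqref{eq:D}--\eqref{eq:gp}, this yields
\[
\|f\|^2=\int(\operatorname{Var}f_x+g^2)\varphi\le T_1\langle f,(I-K)f\rangle ,
\]
which is the first assertion.

If $\nu=0$ and $Kf=f$, then \eqref{eq:D} and \eqref{eq:var} force $f$ to be constant. As $\pi$ is infinite, $f=0$. The spectral theorem gives the second assertion.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:as}}]
By Claim \ref{cl:law}, $\E\log^+\|I-S\|<\infty$. Under this condition, the Furstenberg--Kesten theorem \cite{fk} states that $\gamma$ exists and equals $\lim\frac1t\E\log\|M_t\|$.

Let $\omega$ be an independent uniform unit vector, and put $\tau_t=\log\|M_t\omega\|$. If $y$ is a top right singular vector of $M_t$, then $|y^T\omega|\,\|M_t\|\le\|M_t\omega\|\le\|M_t\|$. So $\gamma=\lim\E\tau_t/t$. For $s>0$, it also follows that $\E e^{s\tau_t}$ and $\E\|M_t\|^s$ agree up to a factor independent of $t$.

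\emph{The exponent and the moments.} Take $\rho=0$, so that $v_t=M_tv_0$. Invariance of $\pi$ shows that $M_t\omega\ne0$ almost surely. In the coordinates $v=e^x\omega$, we may normalize $\pi=e^{-\nu x}dx\,d\omega$. The function $f_b=e^{\nu x/2}1_{\{|x|\le b\}}$ has $\|f_b\|^2=2b$ and
\[
\langle f_b,K^tf_b\rangle=\E\big[e^{\nu\tau_t/2}(2b-|\tau_t|)_+\big].
\]
Divide by $2b$ and let $b\to\infty$. For $\nu\ne0$, Claim \ref{cl:gap} gives
\begin{equation}\label{eq:half}
\E e^{\nu\tau_t/2}\le e^{-t/T_1}.
\end{equation}
Jensen's inequality now gives \eqref{eq:T1}.

The measure $\pi(dv)K^t(v,dv')$ is symmetric. Integrate $1_{[0,1]}(x)\,h(x'-x)$ against it, and exchange $v$ and $v'$. This gives a relation of Gallavotti--Cohen type \cite{ls}:
\[
\E h(\tau_t)=\E[e^{\nu\tau_t}h(-\tau_t)]\quad\text{for all }h\ge0 .
\]
If $\nu=0$, then $\tau_t$ is symmetric with integrable positive part, so $\E\tau_t=0$ and $\gamma=0$.

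Taking $h=1$ shows that the convex function $s\mapsto\log\E e^{s\tau_t}$ vanishes at $0$ and at $\nu$. If $\nu>0$, it is therefore nonnegative for $s\ge\nu$, and by \eqref{eq:half} it tends to $-\infty$ for $0<s<\nu$. If $\nu\le0$, then $\E\tau_t\ge0$, so it is nonnegative for all $s>0$. This proves the statement on moments.

\emph{Part (i).} Now let $\rho>0$. If $\nu>0$, then $\pi$ can be normalized to a probability. By the computation in Claim \ref{cl:law} with $k=d$, it is the law of $U^T(X(WX)^+WY-Y)$. Run a second copy $v_t'$ from $v_0'\sim\pi$ with the same projections. Then $v_t'\sim\pi$, and $v_t-v_t'=M_t(v_0-v_0')\to0$ almost surely.

\emph{Parts (ii) and (iii).} Let $B_r$ be the ball of radius $r$ about zero. If $\nu=0$, Claim \ref{cl:gap} gives $K^t1_{B_r}\to0$ in $L^2(\pi)$. These functions are bounded by one, so $\Pr(v_t\in B_r)\to0$ from every absolutely continuous start.

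If $\nu<0$, then $\pi(B_r)\le Cr^{|\nu|}$. Start from a strictly positive density $f\in L^2(\pi)$, and put $r_t=e^{t/(|\nu|T_1)}$. Then
\[
\Pr(v_t\in B_{r_t})\le\|f\|\,e^{-t/T_1}\pi(B_{r_t})^{1/2}=O(e^{-t/(2T_1)}).
\]
By Borel--Cantelli, $\liminf\frac1t\log\|v_t\|\ge1/(|\nu|T_1)$ almost surely. Since $f>0$, the same holds from every absolutely continuous start.

It remains to treat the fixed start $v_0=-U^TY$. Given $P_1,\ldots,P_t$, the first $t$ increments have a joint density on the product of their ranges, because $\rho>0$. So $v_t$ has a conditional density whenever $\sum_{s\le t}P_s\succ0$. The probability of this event tends to one by the law of large numbers. The Markov property completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ms}}]
Let $\alpha=\eta^2/(m-k-1)$ and $C_t=\E[v_tv_t^T\mid Y]$. Claim \ref{cl:law} gives $C_t=\cT(C_{t-1})+\alpha\rho^2\bP$, where
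\[
\cT(C)=\E[(I-\eta P)C(I-\eta P)]+\alpha\,\E[P\tr(QC)] .
\]
The map $\cT$ preserves the semidefinite order, and direct substitution gives
\[
\cT(I)=I-\alpha\Delta\bP .
\]

If $\Delta\le0$, then $\cT(I)\succeq I$, so $C_t\succeq t\alpha\rho^2\mu I$. Since $\E\rho^2=(n-d)\sigma^2>0$, the expected loss diverges.

If $\Delta>0$, then $\cT^t(I)\preceq(1-\alpha\Delta\mu)^tI$, so $\cT^t\to0$. Hence $\E C_t$ tends to the fixed point $(n-d)\sigma^2I/\Delta$. Also $\E[v_t\mid Y]=(I-\eta\bP)^tv_0$, so the cross term in $\E\|v_t+U^TE\|^2$ tends to zero. This proves \eqref{eq:limit}.

For the rate, note that $\E M_tM_t^T=\cT^t(I)$. As $\cT$ preserves the semidefinite cone, the limit in question is its spectral radius. By the Perron--Frobenius theorem for cones, this radius is an eigenvalue. On symmetric matrices with the trace inner product, define the self-adjoint maps
\[
\cA(C)=C-\E[(I-\eta P)C(I-\eta P)]+\alpha\E[P\tr(PC)],\qquad
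\cB(C)=C-\frac{\tr C}{\Delta+d}\,I .
\]
Since $\cA(I)=\alpha(\Delta+d)\bP$, we have $\mathrm{id}-\cT=\cA\cB$. Furthermore,
\[
\langle C,\cA C\rangle=2\eta\tr(C\bP C)-\eta^2\,\E\Big[\|PCP\|_F^2-\frac{(\tr PCP)^2}{m-k-1}\Big].
\]
When $m-k-1\ge k$, the bracket lies between $0$ and $\tr(CPC)$. So $\eta\cL\preceq\cA\preceq2\eta\cL$, where $\cL(C)=(\bP C+C\bP)/2$.

It follows that $T$ is the largest eigenvalue of $\cA^{-1/2}\cB^{-1}\cA^{-1/2}$. Since $\cB^{-1}(C)=C+(\tr C)I/\Delta$, this operator is a sum of two positive semidefinite operators, with norms $\|\cA^{-1}\|$ and $\langle I,\cA^{-1}I\rangle/\Delta$. So $T$ lies between half the sum of these norms and their sum. The identities $\|\cL^{-1}\|=1/\mu$ and $\cL^{-1}(I)=\bP^{-1}$ give $T_2/4\le T\le T_2$.
\end{proof}

\begin{proof}[\textbf{Proof of Claim \ref{cl:dual}}]
For $n_1\ge p_1$ this is Theorem \ref{thm:as}. Otherwise, let $\Lambda$ be the diagonal matrix of nonzero singular values of $X$. In the singular bases, $S=\Lambda G_2(G_1\Lambda G_2)^+G_1$ with independent Gaussian $G_1\in\R^{n_1\times d}$ and $G_2\in\R^{d\times p_1}$. If $\min(n_1,p_1)\ge d$, then $S=I$ and $\gamma=-\infty$. In the remaining case,
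\[
(\Lambda^{-1}S\Lambda)^T=\Lambda G_1^T(G_2^T\Lambda G_1^T)^+G_2^T
\]
has the same form as $S$, with $n_1$ and $p_1$ exchanged. A fixed similarity, transposition and reversal of an i.i.d.\ product leave $\lim\frac1t\E\log\|M_t\|$ unchanged. Theorem \ref{thm:as} applies to the exchanged pair.
\end{proof}

\end{document}
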